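\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ew}{\varepsilon_{n}}
\newcommand{\es}{\varepsilon_{s}}
\newcommand{\ebMin}{\varepsilon_{b,\text{min}}}
\newcommand{\Pc}{P_{\rm c}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ws}{\mathcal{W}}
\newcommand{\Zmax}{Z_{\max}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ord}{O}
\DeclareMathOperator{\Qf}{Q}

\title{Exact Optimality of Pulse-Position Modulation and Photon Counting for the Noncoherent Thermal Bosonic Channel with Photon-Limited Codewords}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smallest probability of error with which one of $M$ equiprobable messages can be sent over a thermal-noise bosonic channel without a phase reference is determined exactly. The optimization is over all joint measurements and all quantum codewords, on any finite number of modes, whose total photon number is stochastically dominated by a given law. Feedback and shared entanglement are excluded. For every $M$, gain, and noise level, pulse-position modulation followed by photon counting is optimal. Thus number-state pulses are best among codewords of at most $N$ photons, and laser pulses are best among coherent-state codewords of bounded energy. For codewords of exactly $N$ photons the result also holds with a phase reference. The proof extends the Lieb--Solovej majorization theorem from one state to $M$ states. An error formula of the same form holds for the discrete-time Poisson channel with geometric noise. In these three cases, at fixed error probability and channel parameters, the least received energy needed for $b$ bits is found to within a bounded number of photons; its leading term is $b\,k_{\rm B}T\log 2$.
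\end{abstract}

\section{Motivation and Notation}

In the Gaussian channel with unlimited bandwidth, the energy cost of a message is known at every level of precision. Long messages need a bit-energy-to-noise ratio of $-1.59$\,dB, the corrections for a finite number of bits were found in \cite{ppv}, and the regular simplex has recently been proved to be the best code under a per-codeword energy constraint \cite{mulgund}. Martinez \cite{martinez} asked how much of the Gaussian low-energy theory survives when energy arrives in quanta, and found that the asymptotic expansions describe such channels poorly. This calls for an answer that involves no limit: which code is best for given numbers of messages and photons, and how well does it perform? We answer this question for the geometric-noise model of \cite{martinez} and, as our main result, for the quantum channel that underlies it.

The model of \cite{martinez}, which treats radiation as a \emph{photon gas} \cite{gas}, has outputs
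\begin{equation}\label{eq:gas}
  Y_i = S_i + Z_i,\qquad i=1,\dots,d.
\end{equation}
Here $S_i$ is Poisson with mean equal to the input $x_i\ge0$, the noise $Z_i$ is geometric with mean $\ew>0$, and all these variables are independent. We write
\begin{equation}
  \theta=\frac{\ew}{1+\ew}=e^{-\beta},\qquad\text{so that}\quad \Pr\{Z_i\ge t\}=\theta^t .
\end{equation}
Logarithms are natural. For radiation of frequency $f$ and noise temperature $T$, one has $\beta=hf/k_{\rm B}T$.

In the \emph{thermal bosonic channel}, each of $d$ modes passes independently through the phase-insensitive Gaussian channel of gain $\eta$ and noise $\ew>0$, where $0<\eta\le1+\ew$. This channel maps a coherent state of amplitude $\alpha$ to a thermal state of mean $\ew$ displaced by $\sqrt\eta\,\alpha$. Thermal loss ($\eta<1$), additive noise ($\eta=1$), and amplification ($\eta>1$) are included. The channel is \emph{noncoherent} if the input is also rotated by a uniformly distributed phase, unknown to the receiver. This phase is common to all modes, so relative phases are preserved.

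A code consists of $M\ge2$ density operators $\sigma_1,\dots,\sigma_M$ on $d$ modes and a measurement $\{\Pi_m\}$ on the $d$ output modes. The number $d$ is finite but arbitrary, and the codewords may be entangled across modes. There is no feedback, and no entanglement is shared with the receiver. If $\rho_m$ denotes the output for $\sigma_m$, the probability of correct decoding is $\Pc=\frac1M\sum_m\Tr\Pi_m\rho_m$.

Let $\nu$ be a law on the nonnegative integers. We call a code \emph{$\nu$-limited} if, for each codeword and each $k$, the probability that the codeword contains at least $k$ photons in total is at most $\sum_{j\ge k}\nu(j)$. When $\nu$ is concentrated at $N$, this admits all states of at most $N$ photons. When $\nu$ is Poisson with mean $E$, it admits all coherent states of total energy at most $E$, and their mixtures.

In \emph{pulse-position modulation} (PPM) with pulse law $\nu$, message $m$ is sent by placing in mode $m$ a state with photon-number law $\nu$ and leaving the other modes empty. The receiver counts the photons in each of the $M$ modes and selects a largest count.

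The next section states the results and relates them to earlier work. The theorems are proved in the appendices.

\section{Main Results and Discussion}

\subsection{Optimal Codes and Their Error Probability}

The advantages of PPM under photon counting were studied by Gagliardi and Karp \cite{gk}. For orthogonal coherent signals of random phase in thermal noise, the best quantum receiver and its error probability have long been known \cite{liu,helstrom}. In that problem the signals are given in advance. When the signals are optimized as well, the results known to us are asymptotic. They include the capacity \cite{ggch}, the capacity per unit cost \cite{dpw,jarzyna}, and long-block expansions with a logarithmic remainder \cite{fluct}. The following theorem solves the joint optimization exactly.

\begin{theorem}\label{thm:main}
Let $\ew>0$, $0<\eta\le1+\ew$, and $M\ge2$. Given a law $\nu$, let $S$ be the nonnegative integer random variable with generating function
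\begin{equation}\label{eq:pgf}
  \Ex\, x^S=\sum_{k\ge0}\nu(k)\left(1-\frac{\eta(1-x)}{1+\ew(1-x)}\right)^{k}.
\end{equation}
Over the noncoherent thermal bosonic channel, every $\nu$-limited code satisfies
\begin{equation}\label{eq:main}
  \Pc\le \Ex\left[\frac{1-(1-\theta^S)^M}{M\theta^S}\right].
\end{equation}
PPM with pulse law $\nu$ and photon counting attains equality.

If moreover $\eta<1+\ew$ and $\nu(0)<1$, equality requires the phase-averaged codewords to be pulses of law $\nu$ in $M$ orthogonal modes.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:codes} for the bound and its attainment, and Appendix~\ref{app:unique} for the last statement.
\end{proof}

A state with exactly $N$ photons is unchanged by a common phase rotation. For such codewords, therefore, Theorem~\ref{thm:main} applies to the ordinary channel, with a phase reference. It is then a quantum counterpart of the simplex theorem: among all sets of $M$ signals of exactly $N$ quanta each, the best puts the quanta of each signal into a single mode of its own.

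For $M=2$ the least error probability is $\frac12\Ex\,\theta^S$. For at most $N$ photons, and for coherent states of energy at most $E$, this is respectively
\begin{equation}\label{eq:binary}
  \frac12\left(1-\frac{\eta}{1+2\ew}\right)^{N}
  \qquad\text{and}\qquad
  \frac12\exp\left(-\frac{\eta E}{1+2\ew}\right).
\end{equation}

Theorem~\ref{thm:main} rests on an inequality that involves no channel parameter. Identify the $\ell$-photon space $\Hs_\ell$ with the homogeneous polynomials of degree $\ell$ in $z_1,\dots,z_d$, the monomials $z^y/\sqrt{y!}$ being the orthonormal number states. We use multi-index notation and set $\Hs_\ell=\{0\}$ for $\ell<0$. Let $A_p$ denote multiplication by a polynomial $p$. Its adjoint is $A_p^\dagger=\bar p(\partial)$, where the bar conjugates the coefficients. For a state $\sigma=\sum_i\lambda_i\proj{p_i}$ on $\Hs_k$, define
\begin{equation}
  \Lambda(\sigma)=\sum_i\lambda_i A_{p_i}A_{p_i}^\dagger .
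\end{equation}
This operator depends linearly on $\sigma$ and preserves degrees; $\Lambda_\ell(\sigma)$ is its restriction to $\Hs_\ell$. For $\ell\ge k$, it is proportional to the output of the optimal $k$-to-$\ell$ cloning machine \cite{werner}. If $\sigma$ consists of $k$ photons in mode $m$, then $\Lambda(\sigma)$ multiplies $z^y$ by $\binom{y_m}{k}$.

For positive semidefinite operators $L_1,\dots,L_M$ on a finite-dimensional Hilbert space, put
\begin{equation}\label{eq:Phi}
  \Phi\{L_m\}=\min\{\Tr K: K\ge L_m\text{ for all }m\}.
\end{equation}
This is the dual form of the optimal detection problem \cite{ykl}. We need only the immediate bound $\sum_m\Tr\Pi_mL_m\le\Phi\{L_m\}$, valid for every measurement.

\begin{theorem}\label{thm:op}
Let $d\ge M$ and $k,\ell\ge0$. For any states $\sigma_1,\dots,\sigma_M$ on $\Hs_k$,
\begin{equation}\label{eq:op}
  \Phi\{\Lambda_\ell(\sigma_m)\}\le\sum_{y:\,|y|=\ell}\ \max_{1\le m\le M}\binom{y_m}{k}.
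\end{equation}
Equality holds when each $\sigma_m$ consists of $k$ photons in mode $m$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:op}.
\end{proof}

For a single state, Lieb and Solovej \cite{ls} proved that the spectrum of $\Lambda_\ell(\sigma)$ is majorized by the spectrum obtained from a single-mode state. They pass from an operator $AA^\dagger$ to $A^\dagger A$, which has the same nonzero eigenvalues, put the latter in normal order, and use induction. We borrow this scheme. Spectra alone do not determine $\Phi$, however, since $\Phi$ depends on the relative position of $M$ noncommuting operators. The new step is Lemma~\ref{lem:exchange}, which makes the exchange for all $M$ operators at once. Repeating it reduces Eq.~\eqref{eq:op} to a dimension count for polynomial ideals.

The same count, applied to monomials, settles the photon gas.

\begin{theorem}\label{thm:gas}
For the channel in Eq.~\eqref{eq:gas}, every code of any length with $M$ equiprobable codewords, each satisfying $\sum_ix_i\le\es$, obeys Eq.~\eqref{eq:main} with $S$ Poisson of mean $\es$. Equality is attained by PPM with pulse energy $\es$.
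\end{theorem}
\begin{proof}
See Appendix~\ref{app:gas}.
\end{proof}

\subsection{Minimum Energy Asymptotics}

We measure the energy $\es$ of a codeword in received photons, and consider three constraints, each with its own constant $v>0$:
\begin{center}
\begin{tabular}{llll}
\hline
Channel & Codewords & $\es$ & $v$\\
\hline
noncoherent bosonic & any states of at most $N$ photons & $\eta N$ & $1+2\ew-\eta$\\
noncoherent bosonic & coherent states of energy at most $E$ & $\eta E$ & $1+2\ew$\\
photon gas & $\sum_ix_i\le\es$ & $\es$ & $1$\\
\hline
\end{tabular}
\end{center}
Let $\es^*(M,\delta)$ be the least $\es$ for which some code has error probability at most $\delta$, and let $\Qf$ be the standard Gaussian tail function.

\begin{theorem}\label{thm:energy}
Fix $\ew$, $\eta$, and $0<\delta<1$. In each of the three cases, as $M\to\infty$,
\begin{equation}\label{eq:energy}
  \es^*(M,\delta)=\frac{\log M}{\beta}+\Qf^{-1}(\delta)\sqrt{\frac{v\log M}{\beta}}+\Ord(1).
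\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:energy}.
\end{proof}

The energy per bit thus tends in all three cases to
\begin{equation}\label{eq:ebmin}
  \ebMin=\frac{\log2}{\log(1+1/\ew)}
\end{equation}
photons, that is, to $k_{\rm B}T\log2$. For the bosonic channel this limit agrees with the known capacity per unit cost \cite{dpw,jarzyna}.

For the photon gas, \cite[Thm.~2]{martinez} states the smaller value $\ew\log2$, which is correct only to leading order as $\ew\to\infty$. Indeed, for $S$ Poisson of mean $x$,
\begin{equation}
  D(P_{S+Z}\|P_Z)=\beta x-\bigl(H(S+Z)-H(Z)\bigr)\le\beta x,
\end{equation}
and $\beta<1/\ew$. The argument in \cite[App.~A]{martinez} bounds $q\log q$ from below by substituting a lower bound for $q$, although this function decreases near zero.

\subsection{Discussion}

Within the setting of Theorem~\ref{thm:main}, neither entanglement between modes nor a joint measurement improves on PPM with photon counting, at any message size. The photon statistics of the pulse do matter. By Eq.~\eqref{eq:energy}, number states leave the leading term unchanged and reduce $v$ by $\eta$ relative to laser light. The photon gas has the same leading term as laser light, but its $v$ is smaller by the factor $1+2\ew$. In none of the three cases is there a term of order $\log\log M$, in contrast with the coherent Gaussian channel \cite{ppv}.

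The optimal code and its decoder do not depend on $\eta$ or $\ew$. They therefore remain optimal when these parameters are random and constant over a codeword, whether or not the receiver knows them. Their cost is bandwidth: under the conditions of the last statement of Theorem~\ref{thm:main}, every code on fewer than $M$ modes is strictly worse.

Theorem~\ref{thm:op} also has a classical consequence. Let $G$ be a standard complex Gaussian vector of dimension $d\ge M$, and let $p_1,\dots,p_M$ be homogeneous polynomials of degree $k$ with $\Ex|p_m(G)|^2=1$. Then
\begin{equation}\label{eq:gauss}
  \Ex\max_m|p_m(G)|^2\le\frac1{k!}\,\Ex\max_{m\le M}|G_m|^{2k}.
\end{equation}
To see this, note that the $p_m$ are unit vectors in $\Hs_k$. The thermal state is a mixture of coherent states of amplitude $\sqrt{\ew}\,G$, in which $A_pA_p^\dagger$ has expectation $\ew^k|p(\bar G)|^2$. Evaluate in the thermal state the direct sum over $\ell$ of the minimizers $K$ in Theorem~\ref{thm:op}. This bounds the left side of Eq.~\eqref{eq:gauss} by $\ew^{-k}\,\Ex\max_{m\le M}\binom{Z_m}{k}$. Now represent $Z_m$ as $\lfloor|G_m|^2/\beta\rfloor$, use $\binom Zk\le Z^k/k!$, and let $\ew\to\infty$, so that $\beta\ew\to1$.

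Two restrictions should be kept in mind. First, for codewords of indefinite photon number the absence of a phase reference is essential. With a reference and weak noise, antipodal coherent states improve on the second expression in Eq.~\eqref{eq:binary}. Second, one law $\nu$ must dominate all the codewords. We do not determine the optimal code when arbitrary quantum states are constrained only in their mean energy.

\appendices

\section{The Operator Inequality}
\label{app:op}

By its definition, $\Phi$ is monotone in each argument, positively homogeneous, and subadditive:
\begin{equation}
  \Phi\{L_m+L_m'\}\le\Phi\{L_m\}+\Phi\{L_m'\}.
\end{equation}
In particular it is jointly convex. All spaces in this appendix are finite-dimensional, and a contraction is a linear map of operator norm at most one.

\begin{lemma}\label{lem:exchange}
Let $X_1,\dots,X_M$ be linear maps from a Hilbert space to a Hilbert space $\Ws$. There is an operator $R$ on $\Ws$ such that every $D_m=RX_m$ is a contraction and
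\begin{equation}\label{eq:exchange}
  \Phi\{X_mX_m^\dagger\}\le\Phi\{D_m\,X_m^\dagger X_m\,D_m^\dagger\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $K$ attain the minimum on the left. Take $R=K^{-1/2}$ on the support of $K$ and $R=0$ on its kernel. Since $X_mX_m^\dagger\le K$, the range of $X_m$ lies in the support of $K$. Hence $X_m=K^{1/2}D_m$, and $D_mD_m^\dagger\le RKR\le I$.

Let $K'$ attain the minimum on the right. For every $m$,
\begin{equation}
  K^{1/2}K'K^{1/2}\ge K^{1/2}D_mX_m^\dagger X_mD_m^\dagger K^{1/2}=(X_mX_m^\dagger)^2 .
\end{equation}
The square root is operator monotone, so $(K^{1/2}K'K^{1/2})^{1/2}\ge X_mX_m^\dagger$ for every $m$. The minimality of $K$ and the Cauchy--Schwarz inequality for the trace norm give
\begin{equation}
  \Tr K\le\Tr\,(K^{1/2}K'K^{1/2})^{1/2}=\bigl\|K'^{1/2}K^{1/2}\bigr\|_1\le\sqrt{\Tr K'\,\Tr K}.
\end{equation}
Therefore $\Tr K\le\Tr K'$.
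\end{proof}

The next lemma is the known normal-ordering identity; see \cite{reznick} and, in an equivalent form, \cite{ls}.

\begin{lemma}\label{lem:order}
For a unit vector $p\in\Hs_k$ there are states $\gamma_j$ on $\Hs_j$, $0\le j\le k$, such that
\begin{equation}
  A_p^\dagger A_p=\sum_{j=0}^k\binom kj\Lambda(\gamma_j).
\end{equation}
\end{lemma}
\begin{proof}
The Leibniz rule for $\bar p(\partial)$ applied to a product reads
\begin{equation}
  A_p^\dagger A_p=\sum_\alpha\frac1{\alpha!}A_{\partial^\alpha p}A_{\partial^\alpha p}^\dagger .
\end{equation}
The operator $\sum_{|\alpha|=i}z^\alpha\partial^\alpha/\alpha!$ multiplies $z^y$ by $\sum_{|\alpha|=i}\binom y\alpha=\binom{|y|}{i}$. Consequently
\begin{equation}\label{eq:vander}
  \sum_{|\alpha|=i}\frac{\|\partial^\alpha p\|^2}{\alpha!}=\binom ki ,
\end{equation}
and $\gamma_j=\binom kj^{-1}\sum_{|\alpha|=k-j}\proj{\partial^\alpha p}/\alpha!$ has unit trace.
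\end{proof}

Define numbers $c_{k,t}\ge0$ by
\begin{equation}\label{eq:c}
  \sum_{t\ge0}c_{k,t}\,x^t=\left(\frac{x}{1-x}\right)^k .
\end{equation}
They satisfy
\begin{equation}\label{eq:cids}
  \sum_{t=0}^{u}c_{k,t}=\binom uk,\qquad
  \sum_{j=0}^k\binom kj c_{j,s}=c_{k,s+k}.
\end{equation}
The first identity follows on dividing Eq.~\eqref{eq:c} by $1-x$, and the second from $x^k\bigl(1+\frac x{1-x}\bigr)^k=\bigl(\frac x{1-x}\bigr)^k$.

Lemma~\ref{lem:exchange} introduces a different contraction for each message, so the induction must allow for such maps from the start. For linear maps $C_1,\dots,C_M:\Hs_\ell\to\Ws$ and $0\le t\le\ell$, let
\begin{equation}
  r_t(C)=\max_{q_1,\dots,q_M\in\Hs_t}\ \dim\sum_{m=1}^MC_m\bigl(q_m\Hs_{\ell-t}\bigr),
\end{equation}
where the sum is a sum of subspaces of $\Ws$.

\begin{lemma}\label{lem:ind}
For all $k,\ell\ge0$, all states $\sigma_m$ on $\Hs_k$, and all contractions $C_m:\Hs_\ell\to\Ws$,
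\begin{equation}\label{eq:ind}
  \Phi\{C_m\Lambda_\ell(\sigma_m)C_m^\dagger\}\le\sum_{t=0}^{\ell}c_{k,t}\,r_t(C).
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $\ell$, for all $k$ and all contractions simultaneously.

If $k>\ell$, the left side is zero. If $k=0$, then $\Lambda_\ell(\sigma_m)=I$. Each $C_mC_m^\dagger$ is at most the orthogonal projector onto $\sum_mC_m\Hs_\ell$, whose trace $r_0(C)$ is the right side. These two cases cover $\ell=0$.

Let $1\le k\le\ell$. The tuple $(\sigma_1,\dots,\sigma_M)$ is a convex combination of tuples of pure states, and the right side of Eq.~\eqref{eq:ind} does not depend on it. We may thus assume $\sigma_m=\proj{p_m}$. Set
\begin{equation}
  X_m=C_mA_{p_m}:\Hs_{\ell-k}\to\Ws,
\end{equation}
so that the left side is $\Phi\{X_mX_m^\dagger\}$. Because $C_m$ is a contraction, Lemma~\ref{lem:order} gives states $\gamma_{m,j}$ on $\Hs_j$ with
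\begin{equation}
  X_m^\dagger X_m\le\sum_{j=0}^k\binom kj\Lambda_{\ell-k}(\gamma_{m,j}).
\end{equation}
Let $D_m=RX_m$ be the contractions of Lemma~\ref{lem:exchange}. That lemma, the properties of $\Phi$, and the induction hypothesis at degree $\ell-k$ yield
\begin{align}
  \Phi\{X_mX_m^\dagger\}
  &\le\sum_{j=0}^k\binom kj\Phi\{D_m\Lambda_{\ell-k}(\gamma_{m,j})D_m^\dagger\}\\
  &\le\sum_{j=0}^k\binom kj\sum_{s=0}^{\ell-k}c_{j,s}\,r_s(D)
  =\sum_{s=0}^{\ell-k}c_{k,s+k}\,r_s(D),
\end{align}
where the last step uses Eq.~\eqref{eq:cids}. Since $R$ is the same for all $m$, for any $q_m\in\Hs_s$ we have
\begin{equation}
  \sum_mD_m\bigl(q_m\Hs_{\ell-k-s}\bigr)=R\sum_mC_m\bigl(p_mq_m\Hs_{\ell-k-s}\bigr).
\end{equation}
As $p_mq_m\in\Hs_{s+k}$, it follows that $r_s(D)\le r_{s+k}(C)$. This proves Eq.~\eqref{eq:ind}.
\end{proof}

With a single state, and $C_1$ an orthogonal projector, Lemma~\ref{lem:ind} gives back the majorization inequality of \cite{ls}. We use it instead with $C_m=I$, and must then bound $r_t$. The required fact is standard in commutative algebra \cite{froberg}: for given degrees and at most $d$ generators, a complete intersection is the largest ideal in every degree. We include a direct proof.

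\begin{lemma}\label{lem:ideal}
Let $d\ge M$, $0\le t\le\ell$, and $q_1,\dots,q_M\in\Hs_t$. Then
\begin{equation}\label{eq:ideal}
  \dim\sum_{m=1}^Mq_m\Hs_{\ell-t}\le\#\Bigl\{y:|y|=\ell,\ \max_{m\le M}y_m\ge t\Bigr\}.
\end{equation}
\end{lemma}
\begin{proof}
For $t=0$ the right side is $\dim\Hs_\ell$, so let $t\ge1$. Put $\tilde q_m=z_m^t+\xi q_m$, with $\xi$ a complex parameter. Let $\mathcal B_m\subset\Hs_{\ell-t}$ be spanned by the monomials $z^y$ with $y_i<t$ for all $i<m$. At $\xi=0$ we have, for every $m$,
\begin{equation}\label{eq:span}
  \Hs_{\ell-t}=\mathcal B_m+\sum_{i<m}\tilde q_i\Hs_{\ell-2t}.
\end{equation}
This says that a matrix with entries polynomial in $\xi$ has full row rank. It therefore holds for all but finitely many $\xi$. For those $\xi$ at which it holds, multiplication by $\tilde q_m$ gives
\begin{equation}
  \tilde q_m\Hs_{\ell-t}\subset\tilde q_m\mathcal B_m+\sum_{i<m}\tilde q_i\Hs_{\ell-t},
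\end{equation}
and hence $\dim\sum_m\tilde q_m\Hs_{\ell-t}\le\sum_m\dim\mathcal B_m$. The last sum equals the right side of Eq.~\eqref{eq:ideal}, as one sees by classifying $y$ according to the first $m$ with $y_m\ge t$. Finally, $\tilde q_m/\xi\to q_m$ as $\xi\to\infty$, and the rank of a matrix cannot increase in a limit.
\end{proof}

Lemmas~\ref{lem:ind} and~\ref{lem:ideal}, with the first identity in Eq.~\eqref{eq:cids}, now give
\begin{equation}
  \Phi\{\Lambda_\ell(\sigma_m)\}\le\sum_{|y|=\ell}\ \sum_{t\le\max_{m\le M}y_m}c_{k,t}
  =\sum_{|y|=\ell}\max_{m\le M}\binom{y_m}{k}.
\end{equation}
When $\sigma_m$ consists of $k$ photons in mode $m$, all the operators are diagonal. Then $\Phi$ is the sum of the entrywise maxima, and equality holds. This proves Theorem~\ref{thm:op}.

\section{Optimal Codes for the Bosonic Channel}
\label{app:codes}

Averaging over the phase replaces each codeword by its block-diagonal part with respect to the spaces $\Hs_k$. We assume this has been done.

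We first arrange that every codeword has photon-number law exactly $\nu$. Add $M$ auxiliary modes, one for each message. By stochastic domination, the photon number $k$ of $\sigma_m$ can be coupled with a number $k'\ge k$ of law $\nu$. Place $k'-k$ photons in the $m$th auxiliary mode and leave the other auxiliary modes empty. A receiver that ignores the auxiliary modes has the original $\Pc$. It thus suffices to bound the enlarged code, whose number of modes $d$ is at least $M$.

The channel factors as a pure-loss channel of transmissivity $\kappa=\eta/(1+\ew)$ followed by a quantum-limited amplifier of gain $1+\ew$ \cite{cgh,iss}. With $\hat N$ the total photon number, their Kraus operators on $d$ modes are respectively \cite{iss}
\begin{equation}\label{eq:kraus}
  \sqrt{\frac{(1-\kappa)^{|\alpha|}}{\alpha!}}\ \kappa^{\hat N/2}\,\partial^\alpha
  \qquad\text{and}\qquad
  \sqrt{\frac{\theta^{|\alpha|}}{\alpha!}}\ z^\alpha\,(1-\theta)^{(\hat N+d)/2},
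\end{equation}
where $\alpha$ runs over all multi-indices. By Eq.~\eqref{eq:vander}, loss thins the total photon number binomially, whatever the state. After loss, codeword $m$ is therefore $\sum_kw_k\sigma_{m,k}$, where $\sigma_{m,k}$ is a state on $\Hs_k$ and the weights, given by
\begin{equation}\label{eq:w}
  \sum_kw_kx^k=\sum_k\nu(k)(1-\kappa+\kappa x)^k,
\end{equation}
do not depend on $m$.

Let $\tau=(1-\theta)^d\theta^{\hat N}$ be the thermal state. Its diagonal $\tau(y)$ is the law of $(Z_1,\dots,Z_d)$. The amplifier maps $\proj p$, with $p\in\Hs_k$, to
\begin{equation}
  (1-\theta)^{k+d}\sum_\alpha\frac{\theta^{|\alpha|}}{\alpha!}\proj{z^\alpha p}
  =(1-\theta)^kA_p\tau A_p^\dagger=\ew^{-k}\,\tau A_pA_p^\dagger .
\end{equation}
The channel outputs are thus
\begin{equation}\label{eq:out}
  \rho_m=\tau\sum_kw_k\,\ew^{-k}\Lambda(\sigma_{m,k}).
\end{equation}
They are block diagonal, and any measurement compresses to a measurement on each $\Hs_\ell$. Writing $\Zmax=\max_{m\le M}Z_m$, Theorem~\ref{thm:op} gives, for each $k$,
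\begin{equation}\label{eq:perk}
  \sum_m\Tr\bigl[\Pi_m\tau\Lambda(\sigma_{m,k})\bigr]
  \le\sum_\ell(1-\theta)^d\theta^\ell\,\Phi\{\Lambda_\ell(\sigma_{m,k})\}
  \le\Ex\binom{\Zmax}{k}.
\end{equation}
All terms are nonnegative, so we may sum over $k$ to obtain
\begin{equation}\label{eq:F}
  M\Pc\le\Ex\,F(\Zmax),\qquad F(u)=\sum_kw_k\,\ew^{-k}\binom uk .
\end{equation}

For PPM, Eq.~\eqref{eq:out} is diagonal with entries $\tau(y)F(y_m)$. The function $F$ is nondecreasing, so selecting a largest count gives $M\Pc=\Ex\,F(\Zmax)$.

It remains to evaluate this expectation. The numbers $\pi_t=\theta^t\sum_kw_k\ew^{-k}c_{k,t}$ are nonnegative, and by Eq.~\eqref{eq:c} their generating function is
\begin{equation}
  \sum_kw_k\left(\frac{(1-\theta)x}{1-\theta x}\right)^k .
\end{equation}
By Eq.~\eqref{eq:w} this equals the right side of Eq.~\eqref{eq:pgf}, and its value at $x=1$ is one. Hence $S$ is well defined and $\pi_t=\Pr\{S=t\}$. Eq.~\eqref{eq:cids} gives $F(u)=\sum_{t\le u}\theta^{-t}\pi_t$, so
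\begin{equation}
  \Ex\,F(\Zmax)=\sum_t\pi_t\,\theta^{-t}\Pr\{\Zmax\ge t\}
  =\Ex\Bigl[\theta^{-S}\bigl(1-(1-\theta^S)^M\bigr)\Bigr].
\end{equation}
This proves Eq.~\eqref{eq:main} and its attainment.

\section{The Case of Equality}
\label{app:unique}

Suppose $\eta<1+\ew$ and $\nu(0)<1$. Then $0<\kappa<1$ and $w_1>0$. If a code attains Eq.~\eqref{eq:main}, its enlarged version attains equality in Eq.~\eqref{eq:perk} for $k=1$, in every degree $\ell$. Write $\gamma_m=\sigma_{m,1}$.

In degree $\ell=1$ we have $\Lambda_1(\gamma_m)=\gamma_m$, and equality means $\sum_m\Tr\Pi_m\gamma_m=M$. The $\gamma_m$ are then perfectly distinguishable, so their supports are orthogonal. Choose an orthonormal basis of modes that diagonalizes all of them, and let $\lambda_{m,i}$ be the nonzero eigenvalues of $\gamma_m$. The operators $\Lambda(\gamma_m)$ are diagonal in the corresponding number basis, and the middle term of Eq.~\eqref{eq:perk} is
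\begin{equation}\label{eq:mix}
  \Ex\max_m\sum_i\lambda_{m,i}Z_{m,i},
\end{equation}
with independent geometric variables $Z_{m,i}$.

Draw indices $I_m$ with laws $\lambda_{m,\cdot}$, independently of each other and of the $Z_{m,i}$. By Jensen's inequality, conditionally on the $Z_{m,i}$, Eq.~\eqref{eq:mix} is at most $\Ex\max_mZ_{m,I_m}=\Ex\,\Zmax$. Suppose some $\gamma_m$ is not pure, say $\lambda=\lambda_{1,1}<1$. Consider the event that $Z_{1,1}=0$, the other $Z_{1,i}$ equal $2$, and $Z_{m,i}=1$ for all $m\ge2$. It has positive probability, and on it the two sides of Jensen's inequality are $\max(2-2\lambda,1)$ and $2-\lambda$. The inequality is then strict, a contradiction. Hence $\gamma_m=\proj{u_m}$ for orthonormal modes $u_m\in\Hs_1$.

By Eq.~\eqref{eq:kraus}, an input vector $p\in\Hs_k$ with $k\ge1$ contributes $\kappa(1-\kappa)^{k-1}\|A_u^\dagger p\|^2$, times its probability, to $w_1\langle u|\gamma_m|u\rangle$. This must vanish for every $u$ orthogonal to $u_m$. The enlarged codeword $m$ therefore occupies only the mode $u_m$, where it is a pulse of law $\nu$.

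By construction, this codeword commutes with the photon number of each auxiliary mode. So either $u_m$ is a combination of the original modes and $\sigma_m$ is itself the pulse, or $u_m$ is the $m$th auxiliary mode and $\sigma_m$ is the vacuum. If the second case occurred, say for $m=1$, the original code would satisfy
\begin{equation}
  M\Pc\le\Ex\max\{1,F(Z_2),\dots,F(Z_M)\}<\Ex\max\{F(Z_1),\dots,F(Z_M)\}.
\end{equation}
The second step is Jensen's inequality with $\Ex\,F(Z_1)=1$. It is strict on the event $Z_2=\dots=Z_M=1$, because $F(0)<F(1)<F(2)$. This excludes the second case and completes the proof of Theorem~\ref{thm:main}.

\section{Optimal Codes for the Photon Gas}
\label{app:gas}

By adding channel uses that the receiver may ignore, we can assume that $d\ge M$ and that every codeword has energy exactly $\es$. The total signal count is then Poisson of mean $\es$ for every message. We may therefore couple the signal vectors $s_1,\dots,s_M$ of the $M$ messages so that they share the same total $S$. The output law for message $m$ is
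\begin{equation}
  P_m(y)=\tau(y)\,\Ex\bigl[\theta^{-S}\,1\{y\ge s_m\}\bigr],
\end{equation}
where vectors are compared coordinatewise. Hence
\begin{equation}\label{eq:gasbound}
  M\Pc\le\sum_y\max_mP_m(y)\le\Ex\Bigl[\theta^{-S}\sum_y\tau(y)\,1\{y\ge s_m\text{ for some }m\}\Bigr].
\end{equation}
Apply Lemma~\ref{lem:ideal} with $q_m=z^{s_m}$ in each degree. Since $\tau(y)$ depends only on $|y|$, the inner sum is at most $1-(1-\theta^S)^M$. (For monomials this step is also a case of Harris's inequality \cite{harris}.) For PPM, $P_m(y)=\tau(y)\,\Ex[\theta^{-S}1\{y_m\ge S\}]$ is largest at a largest count, and every step is an equality. This proves Theorem~\ref{thm:gas}.

\section{Asymptotics at Large $M$}
\label{app:energy}

Put $L=\beta^{-1}\log M$ and $\phi(t)=\bigl(1-(1-\theta^t)^M\bigr)/(M\theta^t)$. By Theorems~\ref{thm:main} and~\ref{thm:gas}, the best code has $\Pc=\Ex\,\phi(S)$. With $u=M\theta^t=e^{-\beta(t-L)}$, the Bonferroni inequalities give $\max(0,1-u/2)\le\phi(t)\le\min(1,1/u)$. Therefore
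\begin{equation}\label{eq:step}
  \bigl|\phi(t)-1\{t\ge L\}\bigr|\le e^{-\beta|t-L|}.
\end{equation}

The expression in parentheses in Eq.~\eqref{eq:pgf} generates a variable with mean $\eta$, second moment $\eta(1+2\ew)$, and a geometric tail. In the first case of Theorem~\ref{thm:energy}, $S$ is a sum of $N$ independent copies of this variable. In the second it is a sum of a Poisson number of copies, and in the third it is Poisson. In each case $S$ has mean $\es$ and variance $v\es$. The Berry--Esseen theorem gives a constant $B$ such that, for $\es\ge1$,
\begin{equation}
  \sup_x\left|\Pr\{S\ge x\}-\Qf\left(\frac{x-\es}{\sqrt{v\es}}\right)\right|\le\frac B{\sqrt{\es}}.
\end{equation}
In the last two cases it is applied after splitting $S$ into $\lceil\es\rceil$ independent and identically distributed parts. In particular, every atom of $S$ has mass at most $2B/\sqrt{\es}$. Summing Eq.~\eqref{eq:step} against the law of $S$ shows that the least error probability is
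\begin{equation}\label{eq:normal}
  1-\Pc=\Qf\left(\frac{\es-L}{\sqrt{v\es}}\right)+\Ord\bigl(\es^{-1/2}\bigr),
\end{equation}
uniformly in $M$.

Let $a=\Qf^{-1}(\delta)$ and $\es=L+a\sqrt{vL}+b$, with $b$ bounded. Then
\begin{equation}
  \frac{\es-L}{\sqrt{v\es}}=a+\frac{b-va^2/2}{\sqrt{vL}}+\Ord(L^{-1}).
\end{equation}
The derivative of $\Qf$ at $a$ is negative, and the constant in the remainder of Eq.~\eqref{eq:normal} does not depend on $b$. There is thus a constant $b_0$ such that, for all large $M$, the least error probability is below $\delta$ when $b\in[b_0,b_0+\eta]$ and above $\delta$ when $b\in[-b_0-\eta,-b_0]$. Each of these intervals contains an admissible energy, also in the case $\es=\eta N$. Since the least error probability does not increase with $\es$, Eq.~\eqref{eq:energy} follows.

\end{document}
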